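\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\SM}{\mathtt{SM}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\Sg}[1]{\boldsymbol{\Sigma}^1_{#1}}
\newcommand{\Pg}[1]{\boldsymbol{\Pi}^1_{#1}}
\newcommand{\indicator}{\mathbbm{1}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

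\title{The Limits of Characterizing Supervised Online Learnability:\\
Quantifiers, Measurability, and an Inaccessible Cardinal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential minimax dimension of Raman, Subedi, and Tewari characterizes online learnability for every bounded loss. Its definition alternates quantifiers over uncountable sets, and the learner it yields need not be measurable. We determine how far these two features can be removed when the problem is Borel. First, having dimension at least $d$ is a $\Sg{2d+1}$ property, and under $V=L$ or projective determinacy it is $\Sg{2d+1}$-hard even to distinguish regret $T$ from dimension below $d$. Hence ZFC, if consistent, proves no projective characterization of online learnability. Second, we identify, under the continuum hypothesis, the selection principle equivalent to the existence of universally measurable learners for all classes of dimension at most $d$. The measurable version of the characterization turns out to be equiconsistent with an inaccessible cardinal, already in dimension one.
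\end{abstract}

\section{Introduction}
A supervised online learning problem consists of an instance space $\Xcal$, a label space $\Ycal$, a prediction space $\Zcal$, a class $\Hcal\subseteq\Zcal^{\Xcal}$, and a loss $\ell:\Ycal\times\Zcal\to[0,1]$. On each of $T$ rounds, the learner sees an instance, commits to a distribution over predictions, and is then told the label. The problem is learnable if the learner can keep its expected total loss within $o(T)$ of that of the best hypothesis. \citet{rst2023} proved that this happens exactly when the sequential minimax dimension (SMdim) is finite at every scale.

The SMdim differs in form from the dimensions it generalizes. A Littlestone tree is a finite object that one can exhibit and check. A tree for the SMdim has an edge for every distribution the learner might play, so each level adds a universal and an existential quantifier over an uncountable set. \citet{rst2023} ask when finite-width trees suffice. A more permissive request is for any criterion whose logical complexity does not grow with the depth.
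\begin{center}
Can online learnability be characterized with a bounded number\\ of quantifier alternations?
\end{center}

A second feature concerns the learner, which is an arbitrary map from histories to distributions and is built with the axiom of choice. Unless this map is measurable, its expected loss on a random stream may be undefined, and the usual online-to-batch conversion does not apply. One expects to repair such defects by assuming that the problem itself is measurable.
\begin{center}
If the loss and the class are Borel, does finite SMdim yield a measurable learner?
\end{center}
We answer both questions. Our contributions are as follows.
\begin{itemize}
\item[(i)] We construct a single $\{0,1\}$-valued Borel loss that turns finite games with real moves into learning problems. The minimax regret is $\tilde O(\sqrt T)$ when one player wins, and $T$ when the other wins measurably (Lemma \ref{lem:gap}).
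\item[(ii)] We show that all $2d+1$ quantifier blocks in the statement ``SMdim $\ge d$'' are needed, even to separate classes of dimension below $d$ from unlearnable ones (Theorem \ref{thm:complexity}). This is a theorem of ZFC for $d=1$. For all $d$, it holds under Gödel's axiom $V=L$ and also under projective determinacy (PD). Under either axiom, learnability is not a projective property.
\item[(iii)] We show that measurable learnability of all Borel problems of dimension at most $d$ implies a selection principle at level $2d+1$ of the projective hierarchy. Under the continuum hypothesis (CH), the two are equivalent (Theorem \ref{thm:measurable}). As a result, the answer to the second question is yes under PD and no under $V=L$, and a positive answer is equiconsistent with an inaccessible cardinal (Corollary \ref{cor:inaccessible}).
\end{itemize}

The main difficulty is that a learner may waste $o(T)$ rounds, so the exact value of a short game is irrelevant to it. We overcome this by making each hypothesis a partial \emph{strategy} of the adversary, against which the learner replays the same game on every round. For (iii) there is a further obstacle: the adversary must use nonmeasurable information, and its labels could leak that information to the learner. We therefore pose countably many independent tasks at once and leak information about only finitely many.

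\subsection{Related Works}
\citet{bendavid2019} showed that learnability can be independent of ZFC and deduced that no dimension of finite character characterizes their statistical model. \citet{hart2019} observed that their problem has no Borel learner. Independence results have since been obtained for bandits \citep{hanneke2023bandit} and for positive-only learning \citep{bendavid2026}, among other models. \citet{caro2021} encodes consistency and halting statements in the finiteness of the Littlestone dimension of countable classes. Large cardinals appear in the work of \citet{hanneke2021}, where they govern universal consistency on nonseparable metric spaces. In our setting, all spaces are Polish and a characterization exists. We bound how simple it can be and find the strength of its measurable form. To our knowledge, neither question has been studied before.

Our measurability conventions follow \citet{bousquet2021}, who construct universally measurable online learners for binary classification in ZFC. The closest precedents for Theorem \ref{thm:measurable} come from gambling and game theory. \citet{maitra1990} show that the optimal return functions of Borel gambling problems with negative utility are all measurable if and only if all $\Sg{2}$ sets are. \citet{prikry2016} study the measurability of the upper value of a parametrized zero-sum game. These results concern exact values, whereas ours must rule out every sublinear regret bound.

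We borrow several ideas. Replaying a game against a fixed strategy is the idea behind the no-counterexample interpretation of \citet{kreisel1951} and the student--teacher games of \citet{kps1990}. Our adversary adapts the standard proof that a product of sets of full outer measure has full outer measure. Our regret upper bound is the argument of \citet{rst2023}, with the complexity of each choice recorded.

\section{Preliminaries}
\subsection{Notation}
Let $\naturals=\{0,1,\dots\}$, let $\Ncal=\naturals^{\naturals}$ be Baire space, and let $\mathbf 0\in\Ncal$ be the zero sequence. We identify $\Ncal$ with $\Ncal^k$, $\Ncal^{\naturals}$, and $\naturals\times\Ncal$ through fixed homeomorphisms. For a Polish space $\Zcal$, let $\Pi(\Zcal)$ be the Polish space of its Borel probability measures. A map between Polish spaces is \emph{universally measurable} if, for every finite Borel measure, it agrees with a Borel map outside a null set. Such maps are closed under composition. For a relation $R\subseteq A\times A'$, we write $R_a$ for its section at $a$ and $\dom R=\{a:R_a\ne\emptyset\}$. The relation is \emph{total} if $\dom R=A$.

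\subsection{Supervised Online Learning}
A learner is a map $\Acal:(\Xcal\times\Ycal)^\star\times\Xcal\to\Pi(\Zcal)$, which may depend on $T$. Let $\mu_t$ be its output on round $t$, and write $\ell(y,\mu)=\mathbb E_{z\sim\mu}[\ell(y,z)]$. Its regret is
\[
\Reg_{\Acal}(T,\Hcal)=\sup_{(x_1,y_1),\dots,(x_T,y_T)}\Big(\sum_{t=1}^T\ell(y_t,\mu_t)-\inf_{h\in\Hcal}\sum_{t=1}^T\ell(y_t,h(x_t))\Big)\le T .
\]
The class is \emph{learnable} if $\limsup_T\inf_{\Acal}\Reg_{\Acal}(T,\Hcal)/T\le0$. It is \emph{measurably learnable} if this holds with the infimum restricted to universally measurable learners, which we simply call measurable.

\begin{definition}[Borel problems and families]
Let $\Xcal,\Ycal,\Zcal,\Theta$ be Polish, and let $\ell:\Ycal\times\Zcal\to[0,1]$ and $(\theta,x)\mapsto h_\theta(x)\in\Zcal$ be Borel. A \emph{Borel problem} has the class $\{h_\theta:\theta\in D\}$ for a nonempty Borel set $D\subseteq\Theta$. A \emph{Borel family}, indexed by a Polish space $I$, has the classes $\Hcal_a=\{h_\theta:\theta\in D_a\}$ for a Borel set $D\subseteq I\times\Theta$.
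\end{definition}
For such problems, the map $(y,\mu)\mapsto\ell(y,\mu)$ is Borel.

\subsection{Combinatorial dimensions}
\begin{definition}[SMdim \citep{rst2023}]
A tree of depth $d$ assigns to each path $(\mu_1,\dots,\mu_d)\in\Pi(\Zcal)^d$ instances $x_t=x_t(\mu_{<t})$ and labels $y_t=y_t(\mu_{\le t})$, for $1\le t\le d$. It is \emph{$\gamma$-shattered} by $\Hcal$ if every path has some $h\in\Hcal$ with
\[
\ell(y_t,\mu_t)\ge\ell(y_t,h(x_t))+\gamma\qquad\text{for all }t\le d .
\]
For $\gamma>0$, $\SM_\gamma(\Hcal)$ is the supremum of the depths of $\gamma$-shattered trees. We set $\SM_\gamma(\emptyset)=-1$.
\end{definition}

If $\SM_\gamma(\Hcal)\ge T$, walking down a shattered tree forces regret $\gamma T$. If $\SM_\gamma(\Hcal)\le d$, some learner satisfies
\begin{equation}\label{eq:upper}
\Reg_{\Acal}(T,\Hcal)\le\gamma T+d+1+\sqrt{dT\ln(T+1)} .
\end{equation}
Both facts are due to \citet{rst2023}; Appendix \ref{app:upper} derives these constants. Thus $\Hcal$ is learnable if and only if $\SM_\gamma(\Hcal)<\infty$ for all $\gamma>0$.

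\subsection{Projective sets and selection}
In any Polish space, let $\Pg0$ be the closed sets. Let $\Sg{m+1}$ be the projections along $\Ncal$ of $\Pg m$ sets, and let $\Pg{m+1}$ be their complements. A set is \emph{projective} if it lies in one of these classes. For $m\ge1$, the $\Sg m$ sets are those defined from a Borel condition by $m$ alternating blocks of quantifiers over Polish spaces, starting with $\exists$. These classes are closed under Borel preimages and countable unions and intersections, and $\Sg m\not\subseteq\Pg m$ on $\Ncal$. We refer to \citet{kechris1995} for these facts and for (F1)--(F3) below.

\begin{definition}[Selectable relation]
A \emph{partial selector} of $R\subseteq A\times A'$ is a Borel map $s$, defined on a Borel subset of $A$, whose graph lies in $R$. The relation is \emph{selectable} if, for every finite Borel measure $\nu$ on $A$, it has a partial selector $s$ with $\dom R\setminus\dom s$ null for $\nu$.
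\end{definition}

The domain of a selectable relation is universally measurable. One partial selector can be \emph{extended} by another, by using the second wherever the first is undefined. Every Polish space is Borel isomorphic to a closed subset of $\Ncal$. So if some (total) $\Pg m$ relation with $m\ge1$ is not selectable, then there is such a relation on $\Ncal\times\Ncal$.

\begin{itemize}
\item[(F1)] (Lusin; Jankov and von Neumann.) All $\Sg1$ sets are universally measurable. For every closed relation, some universally measurable map selects a point from each nonempty section. In particular, closed relations are selectable.
\item[(F2)] (Lusin.) A map that is defined almost everywhere and measurable for a finite Borel measure is continuous on compact sets whose complements have arbitrarily small measure.
\item[(F3)] Under PD, all projective sets are universally measurable, and every projective relation contains the projective graph of a function with the same domain. In particular, all projective relations are selectable.
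\end{itemize}

\section{Encoding Games as Hypothesis Classes}\label{sec:games}
A \emph{game of length $k\ge1$} is a closed set $B\subseteq\Ncal\times\Ncal^k\times\Ncal^k$. Starting from a point $x\in\Ncal$, a Proposer and a Refuter alternately choose $u_1,w_1,\dots,u_k,w_k\in\Ncal$. The Refuter wins if $(x,u,w)\in B$. Its winning positions are $W_k=B$ and
\[
W_j=\{(x,u_{\le j},w_{\le j}):\forall u_{j+1}\,\exists w_{j+1}\ (x,u_{\le j+1},w_{\le j+1})\in W_{j+1}\},\qquad 0\le j<k .
\]
The set $W_j$ is $\Pg{2(k-j)}$, and every $\Pg{2(k-j)}$ set of such tuples equals $W_j$ for some game. For $j\ge1$, we regard $W_j$ as a relation between $(x,u_{\le j},w_{<j})$ and $w_j$.

All our examples share one loss. Let $\Kcal$ be the space of compact subsets of $\Ncal\times\Ncal$, with the Vietoris topology. Put $\Xcal=\Ncal$, $\Ycal=\Kcal\times\naturals$, and $\Zcal=\Ncal\sqcup\Ycal$. For $u\in\Ncal$ and $(F,m)\in\Ycal$, define
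\begin{equation}\label{eq:loss}
\ell\big((K,n),u\big)=\indicator\{u\in\dom K\},\qquad
\ell\big((K,n),(F,m)\big)=\indicator\{K\not\subseteq F\text{ or }m\le n\}.
\end{equation}
The conditions $u\in\dom K$ and $K\subseteq F$ are closed, so $\ell$ is Borel. We read a prediction $u\in\Ncal\cong\Ncal^k$ as a full list of Proposer moves, and $K$ as a set of plays $(u,w)$ refuting such lists. The integer $n$ lets the adversary defeat predictions of the second kind. Note that $(\emptyset,0)$ has loss $1$ on every label.

\begin{definition}[The class of a game]\label{def:class}
A pair $(x,F)\in\Ncal\times\Kcal$ is \emph{admissible} for $B$ if
\begin{itemize}
\item[(A1)] $(x,u,w)\in B$ for all $(u,w)\in F$, and
\item[(A2)] $w_j=w'_j$ whenever $(u,w),(u',w')\in F$, $j\le k$, and $u_{\le j}=u'_{\le j}$.
\end{itemize}
Let $h_{x,F,m}$ output $(F,m)$ at $x$ and $(\emptyset,0)$ elsewhere. The class $\Hcal_B$ consists of all $h_{x,F,m}$ with $(x,F)$ admissible and $m\in\naturals$.
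\end{definition}

Condition (A1) is closed. Condition (A2) says that $F\times F$ lies in a fixed $G_\delta$ set, so it is a $G_\delta$ condition on $F$. Hence $\Hcal_B$ defines a Borel problem. Likewise, if the games $B_a$ are the sections of one closed set, then $(\Hcal_{B_a})_a$ is a Borel family.

Since the learner may randomize, the Refuter has to answer whole distributions. We say that the Refuter \emph{covers} $x$ if there is a nonempty $\Fcal\subseteq\Kcal$ with the following two properties. First, $(x,F)$ is admissible for every $F\in\Fcal$. Second, for every $F\in\Fcal$, finite Borel measure $\mu$ on $\Ncal^k$, and $\eta>0$, some $F'\in\Fcal$ satisfies $F'\supseteq F$ and $\mu(\Ncal^k\setminus\dom F')<\eta$.

\begin{lemma}[Gap]\label{lem:gap}
Let $B$ be a game of length $k$.
\begin{itemize}
\item[(i)] If $W_0=\emptyset$, then $\SM_\gamma(\Hcal_B)\le k-1$ for all $\gamma>0$.
\item[(ii)] If the Refuter covers some $x$, then $\SM_\gamma(\Hcal_B)=\infty$ for all $\gamma\in(0,1)$, and every learner has regret $T$.
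\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that a tree of depth $k$ is $\gamma$-shattered, and let $x$ be the instance at its root. We walk down the tree while building a play with $(x,u_{\le t},w_{\le t})\notin W_t$ for each $t$. This holds for $t=0$. Given the first $t-1$ pairs of moves, choose $u_t$ so that no reply leads into $W_t$. Let $v^t=(u_1,\dots,u_t,\mathbf 0,\dots,\mathbf 0)$, and follow the edge indexed by the point mass at $v^t$. Its label $(K_t,n_t)$ gives $v^t$ positive loss, so $(v^t,r^t)\in K_t$ for some $r^t\in\Ncal^k$. Set $w_t=r^t_t$.

Let $h_{x',F,m}$ be the hypothesis for this path. It has loss $0$ at every step, so $x'=x$ and $K_t\subseteq F$ for all $t$. Since $v^t$ and $v^k$ share their first $t$ coordinates, (A2) gives $r^k_t=r^t_t=w_t$. Thus $(u,w)=(v^k,r^k)\in F$. By (A1), $(x,u,w)\in W_k$, a contradiction.

(ii) Fix $\gamma<1$ and a depth. Put the instance $x$ at every node, and attach some $F\in\Fcal$ to the root. At a node carrying $F$, for each $\mu\in\Pi(\Zcal)$, choose $F'\supseteq F$ in $\Fcal$ and $n\in\naturals$ with
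\[
\mu(\Ncal^k\setminus\dom F')+\mu\{(G,m):m>n\}\le1-\gamma .
\]
Label the edge $\mu$ by $(F',n)$ and attach $F'$ to the child. Then $\ell((F',n),\mu)\ge\gamma$. If a path ends at a leaf carrying $F$, then $h_{x,F,m}$ has loss $0$ along the path for all large $m$. So the tree is $\gamma$-shattered. Letting $\gamma\to1$ gives the claim on regret.
\end{proof}

To verify covering, we build the Refuter's strategy gradually. A \emph{plan} is a tuple $s=(s_1,\dots,s_k)$ of partial selectors of $W_1,\dots,W_k$, possibly with empty domains. We write $s(x,u)=w$ if $w_j=s_j(x,u_{\le j},w_{<j})$ is defined for each $j=1,\dots,k$ in turn. This is a Borel map on a Borel set, and extending the selectors does not change its existing values. If $F$ is a compact subset of the graph of $s(x,\cdot)$, then $(x,F)$ is admissible.

\begin{lemma}[Extending a plan]\label{lem:extend}
Suppose that $W_2,\dots,W_k$ are selectable. Let $s$ be a plan, and let $\lambda$ be a finite Borel measure on $\Ncal\times\Ncal^k$ such that $s_1(x,u_1)$ is defined for $\lambda$-almost all $(x,u)$. Then for every $\eta>0$, some extension of $s$ is defined and continuous on a compact set $C$ with $\lambda(C^c)<\eta$.
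\end{lemma}

\begin{proof}
Suppose that $w_1,\dots,w_{j-1}$ are defined for almost all $(x,u)$, where $2\le j\le k$. Then $p=(x,u_{\le j},w_{<j})$ is a Borel function of $(x,u)$ on a conull Borel set. Since $s_{j-1}$ selects from $W_{j-1}$, we have $p\in\dom W_j$ there. Apply the selectability of $W_j$ to the image of $\lambda$ under $p$, and extend $s_j$ by the resulting selector. Now $w_j$ is defined almost everywhere. After the step $j=k$, apply (F2).
\end{proof}

\section{Bounding the Complexity of SMdim}
Our first main result shows that the quantifier count in the definition of the SMdim is optimal.

\begin{theorem}[Complexity of Learnability]\label{thm:complexity}
The following statements hold.
\begin{itemize}
\item[(i)] For every Borel family, $\gamma>0$, and $d\ge0$, the set $\{a:\SM_\gamma(\Hcal_a)\ge d\}$ is $\Sg{2d+1}$.
\item[(ii)] Let $d\ge1$. Assume that all $\Pg{2d-2}$ relations are selectable, or that $V=L$. For every $\Sg{2d+1}$ set $A\subseteq\Ncal$, there is a Borel family with the loss \eqref{eq:loss} such that
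\begin{align*}
a\notin A&\implies\SM_\gamma(\Hcal_a)\le d-1\ \text{ for all }\gamma>0,\\
a\in A&\implies\SM_\gamma(\Hcal_a)=\infty\ \text{ for all }\gamma\in(0,1),\text{ and every learner has regret }T.
\end{align*}
\item[(iii)] Assume that all projective relations are selectable, or that $V=L$. Then there is a Borel family for which $\{a:\Hcal_a\text{ is learnable}\}$ is not projective.
\end{itemize}
\end{theorem}

By (F1), part (ii) needs no assumption when $d=1$. By (F3), all parts hold under PD. Since $V=L$ is consistent with ZFC if ZFC is consistent, ZFC cannot then prove any projective characterization of learnability.

\begin{proof}
(i) By the axiom of choice, $\SM_\gamma(\Hcal_a)\ge d$ is equivalent to
\[
\exists x_1\,\forall\mu_1\,\exists y_1\cdots\exists x_d\,\forall\mu_d\,\exists y_d\,\exists\theta\ \Big[\theta\in D_a\ \wedge\ \bigwedge_{t\le d}\ell(y_t,\mu_t)\ge\ell(y_t,h_\theta(x_t))+\gamma\Big].
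\]
The bracket is Borel, and there are $2d+1$ quantifier blocks.

(ii) Choose a closed set $B$ such that
\begin{equation}\label{eq:normal}
a\in A\iff\exists x\,\forall u_1\,\exists w_1\cdots\forall u_d\,\exists w_d\ \ (a,x,u,w)\in B .
\end{equation}
Each section $B_a$ is a game of length $d$, and $a\in A$ if and only if its set $W_0$ is nonempty. We treat the case $V=L$ in Appendix \ref{app:L}. Here, assume that all $\Pg{2d-2}$ relations are selectable, so that $W_1,\dots,W_d$ are, and take $\Hcal_a=\Hcal_{B_a}$.

If $a\notin A$, Lemma \ref{lem:gap}(i) applies. If $a\in A$, fix $x\in W_0$. Let $\Fcal$ consist of the compact sets that lie in the graph of $s(x,\cdot)$ for some plan $s$. Take $F\in\Fcal$ with its plan $s$, a finite measure $\mu$, and $\eta>0$, and put $\lambda=\delta_x\otimes\mu$. Every pair $(x,u_1)$ lies in $\dom W_1$, so we can extend $s_1$ to be defined $\lambda$-almost everywhere. Lemma \ref{lem:extend} gives a further extension $s'$ and a compact set $C$. The set $F'=F\cup\{(u,s'(x,u)):u\in C_x\}$ belongs to $\Fcal$ and has $\mu(\Ncal^d\setminus\dom F')<\eta$. So the Refuter covers $x$, and Lemma \ref{lem:gap}(ii) applies.

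(iii) For each $d\ge1$, apply (ii) to a set $A_d\in\Sg{2d+1}\setminus\Pg{2d+1}$. These families share their spaces and loss, so together they form one Borel family indexed by pairs $(d,a)$. Its set of unlearnable indices has the sections $A_d$, and thus lies in no projective class.
\end{proof}

\section{Characterizing When Measurable Learners Exist}
For $d\ge0$, consider the following three statements.
\begin{itemize}
\item[$\mathsf U(d)$:] Every total $\Pg{2d+1}$ relation contains the graph of a total universally measurable map.
\item[$\mathsf M(d)$:] Every Borel problem with $\sup_{\gamma>0}\SM_\gamma(\Hcal)\le d$ is measurably learnable.
\item[$\mathsf S(d)$:] Every total $\Pg{2d+1}$ relation is selectable.
\end{itemize}

\begin{theorem}[Measurable Learnability]\label{thm:measurable}
For every $d\ge0$, we have $\mathsf U(d)\Rightarrow\mathsf M(d)\Rightarrow\mathsf S(d)$, and under CH the three statements are equivalent. More precisely:
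\begin{itemize}
\item[(i)] If $\mathsf U(d)$ holds, every Borel problem with $\SM_\gamma(\Hcal)\le d$ has a measurable learner satisfying \eqref{eq:upper}.
\item[(ii)] Suppose that some $\Pg{2d}$ relation or some total $\Pg{2d+1}$ relation is not selectable. Then there is a Borel problem with $\sup_{\gamma>0}\SM_\gamma(\Hcal)\le d$ on which every measurable learner has regret $T$, for every $T$.
\item[(iii)] Under CH, $\mathsf S(d)$ implies $\mathsf U(d)$.
\end{itemize}
\end{theorem}

In part (ii), unrestricted learners achieve regret $O(1+\sqrt{dT\ln T})$, while measurable learners have the largest regret possible. We prove (ii) below and defer (i) and (iii) to Appendix \ref{app:upper}.

Let $\mathsf M$ be the measurable version of the theorem of \citet{rst2023}: \emph{a Borel problem is measurably learnable if and only if its SMdim is finite at every scale.}

\begin{corollary}[Consistency Strength]\label{cor:inaccessible}
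The following statements hold.
\begin{itemize}
\item[(i)] $\mathsf M$ is true under PD. Under $V=L$, even $\mathsf M(0)$ is false.
\item[(ii)] $\mathsf M(1)$ implies that $\aleph_1$ is an inaccessible cardinal in $L$. The theories $\mathrm{ZFC}+\mathsf M$ and $\mathrm{ZFC}+\mathsf M(1)$ are both equiconsistent with ZFC plus the existence of an inaccessible cardinal.
\item[(iii)] $\mathsf M(0)$ follows from Martin's axiom together with $\neg$CH, and is therefore consistent if ZFC is.
\end{itemize}
\end{corollary}

Thus the need for a large cardinal begins exactly at dimension one. The proof, in Appendix \ref{app:cor}, combines Theorem \ref{thm:measurable} with results of \citet{solovay1970} and \citet{shelah1984}.

\subsection{Proof of the Lower Bound in Theorem \ref{thm:measurable}}
Given a relation $R$ that is not selectable, we show the learner a sequence of points $x^1,x^2,\dots$. It must either name a point outside $\dom R$, or supply an $R$-partner for every point. One of these is always possible. However, the adversary can place each point that a measurable learner names inside $\dom R$, while the remaining points stay random. The next lemma makes this precise.

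\begin{lemma}[A Hard Game]\label{lem:hard}
Let $e\ge0$, and if $e\ge1$, assume that all $\Pg{2e-2}$ relations are selectable. Let $R\subseteq\Ncal\times\Ncal$ be a relation that is not selectable. Suppose that $Q\subseteq\Ncal\times\Ncal$ and $P\subseteq\Ncal^2\times\Ncal$ are $\Pg{2e}$ relations such that
\[
\dom Q=\dom R,\qquad\dom P=\Ncal^2\setminus R,\qquad P\text{ is selectable.}
\]
Then there is a game $B$ with $\sup_{\gamma>0}\SM_\gamma(\Hcal_B)\le e$ such that every measurable learner for $\Hcal_B$ has regret $T$, for every $T$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:measurable}(ii)]
Suppose first that some $\Pg{2d}$ relation is not selectable. Let $m\le2d$ be least such that some $\Pg m$ relation $R$ is not selectable. By (F1), $m\ge1$, so we may take $R\subseteq\Ncal\times\Ncal$. Its complement is the domain of a $\Pg{m-1}$ relation $P$, which is selectable by minimality. Put $e=\lceil m/2\rceil\le d$, so that $2e-2<m\le2e$. Lemma \ref{lem:hard} applies with $Q=R$.

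Otherwise, all $\Pg{2d}$ relations are selectable and some total $\Pg{2d+1}$ relation $R\subseteq\Ncal\times\Ncal$ is not. Its complement is the domain of a $\Pg{2d}$ relation $P$. Lemma \ref{lem:hard} applies with $e=d$ and $Q=\Ncal\times\Ncal$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
\textbf{Step 1: a measure on which selection fails completely.} We find a Borel probability measure $\nu$ on $\Ncal$ such that
\begin{itemize}
\item[(a)] every Borel set of positive $\nu$-measure meets $\dom R$, and
\item[(b)] $R$ is null for every finite Borel measure $\kappa$ on $\Ncal^2$ whose first marginal is absolutely continuous with respect to $\nu$.
\end{itemize}
Let $\rho$ be a finite measure witnessing that $R$ is not selectable. Choose a $\sigma$-compact set $S\subseteq R$ that maximizes $\rho(\dom S)$. The maximum is attained because such sets are closed under countable unions. There is a partial selector with domain $\dom S$: take the first compact piece of $S$ with a nonempty section, and the lexicographically least point of that section. Hence $G=\dom R\setminus\dom S$ has positive outer measure. Let $G'\supseteq G$ be a Borel set, disjoint from $\dom S$, whose measure equals the outer measure of $G$. Put $\nu=\rho(\,\cdot\mid G')$.

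Property (a) follows from the minimality of $\rho(G')$. For (b), note that $R$ is universally measurable, since its complement is $\dom P$. If $\kappa(R)>0$, some compact $C\subseteq R$ has $\kappa(C)>0$. Then $\nu(\dom C)>0$, and $S\cup C$ contradicts the choice of $S$.

\medskip\noindent\textbf{Step 2: the game.} Read the starting point as $x=(x^1,x^2,\dots)$, with $x^i\in\Ncal$. Read the Proposer's first move as $u_1=(i,z^1,z^2,\dots)$, where $i\in\naturals$ is called its \emph{index}. Read the Refuter's first move as $w_1=(j,v)$, with $j\ge1$ and $v\in\Ncal$. Let $W_1$ consist of the triples $(x,u_1,w_1)$ such that
\[
\big[\,i\ge1\text{ and }(x^i,v)\in Q\,\big]\quad\text{or}\quad\big[\,i=0\text{ and }((x^j,z^j),v)\in P\,\big].
\]
On each of the clopen sets where $(i,j)$ is fixed, $W_1$ is a continuous preimage of $Q$ or $P$. So $W_1$ is $\Pg{2e}$, and it arises from a game $B$ of length $k=e+1$. The relations $W_2,\dots,W_k$ of this game are selectable by assumption.

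We claim that $W_0=\emptyset$. If some $x^i\notin\dom R$, the Proposer plays index $i$. Otherwise it plays index $0$, with $(x^j,z^j)\in R$ for every $j$. In both cases, no reply leads into $W_1$. Lemma \ref{lem:gap}(i) now gives $\SM_\gamma(\Hcal_B)\le e$ for all $\gamma>0$.

\medskip\noindent\textbf{Step 3: the invariant.} Fix a measurable learner $\Acal$, a horizon $T$, and $\epsilon>0$. The hard stream will repeat a single instance $x$, which we choose last. For $t=0,\dots,T$, we construct an integer $n_t$, points $\xi^1,\dots,\xi^{n_t}\in\dom R$, and the product measure
\[
\nu_t=\delta_{\xi^1}\otimes\cdots\otimes\delta_{\xi^{n_t}}\otimes\nu\otimes\nu\otimes\cdots
\]
on instances. We also construct a Borel set $E_t$ with $\nu_t(E_t)>0$, a plan $s$, and Borel label maps $y_r(x)=(K_r(x),n_r)$ on $E_t$, for $1\le r\le t$. For \emph{every} $x\in E_t$, we require that
\begin{itemize}
\item[(I1)] $\Acal$ has expected loss at least $1-2\epsilon$ on each round of $(x,y_1(x)),\dots,(x,y_t(x))$, and
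\item[(I2)] each $K_r(x)$ lies in the graph of $s(x,\cdot)$.
\end{itemize}
Start with $n_0=0$, $E_0=\Ncal$, and the empty plan. The integers $n_t$ will increase, the sets $E_t$ will shrink, and the plan will only be extended. So it suffices to verify (I1) and (I2) for each new round.

\medskip\noindent\textbf{Step 4: fixing the coordinates that the learner names.} Suppose that stage $t<T$ is complete. For $x\in E_t$, let
\[
\mu_x=\Acal\big((x,y_1(x)),\dots,(x,y_t(x)),x\big).
\]
The map $x\mapsto\mu_x$ is universally measurable. After deleting a Borel $\nu_t$-null set from $E_t$, we may assume that it is Borel on all of $E_t$.

Let $U_n\subseteq\Ncal^k$ be the set of predictions $u$ whose first move has index at most $n$, and let $Z_n=U_n\cup\{(F,m):m\le n\}$. The sets $Z_n$ increase to $\Zcal$. Hence, for some $n>n_t$, the Borel set
\[
E=\{x\in E_t:\mu_x(Z_n)>1-\epsilon\}
\]
has positive $\nu_t$-measure. Put $n_{t+1}=n$.

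By Fubini's theorem, the values of coordinate $n_t+1$ for which the section of $E$ has positive measure form a Borel set of positive $\nu$-measure. By (a), this set contains a point $\xi^{n_t+1}\in\dom R$. Fix the coordinate at that point, and repeat for the coordinates $n_t+2,\dots,n$. This defines $\nu_{t+1}$ with $\nu_{t+1}(E)>0$. Although $\nu_{t+1}$ may be singular with respect to $\nu_t$, the map $x\mapsto\mu_x$ is Borel on all of $E$, so we can still integrate it.

\medskip\noindent\textbf{Step 5: refuting the learner's prediction.} Define a finite Borel measure on $\Ncal\times\Ncal^k$ by
\[
\lambda(A)=\int_E\mu_x(U_n\cap A_x)\,d\nu_{t+1}(x).
\]
The marginal of $\lambda$ on the coordinate $x^{n+1}$ is at most $\nu$. By (b), the pair $(x^{n+1},z^{n+1})$ lies outside $R$, and thus in $\dom P$, for $\lambda$-almost all $(x,u)$. Since $P$ is selectable, it has a partial selector $f$ that is defined at this pair $\lambda$-almost everywhere. For $1\le i\le n$, choose $v^i$ with $(\xi^i,v^i)\in Q$. Then the map
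\[
(x,u_1)\longmapsto
\begin{cases}
(1,v^i)&\text{if }1\le i\le n\text{ and }x^i=\xi^i,\\
\big(n+1,f(x^{n+1},z^{n+1})\big)&\text{if }i=0\text{ and }(x^{n+1},z^{n+1})\in\dom f,
\end{cases}
\]
where $i$ is the index of $u_1$, is a partial selector of $W_1$ defined $\lambda$-almost everywhere. Extend $s_1$ by this map. By Lemma \ref{lem:extend}, we can extend $s$ further so that it is defined and continuous on a compact set $C$ with $\lambda(C^c)<\epsilon\,\nu_{t+1}(E)$. By Markov's inequality, the Borel set
\[
E_{t+1}=\{x\in E:\mu_x(U_n\setminus C_x)<\epsilon\}
\]
has positive $\nu_{t+1}$-measure.

Let $K_{t+1}(x)=\{(u,s(x,u)):u\in C_x\}$, so that (I2) holds. These sets are the sections of one compact set, so $x\mapsto K_{t+1}(x)$ is a Borel map into $\Kcal$. On the label $(K_{t+1}(x),n)$, every prediction in $Z_n$ has loss $1$, except for those in $U_n\setminus C_x$. For $x\in E_{t+1}$, the expected loss of $\mu_x$ is therefore at least $1-2\epsilon$. This gives (I1) and completes stage $t+1$.

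\medskip\noindent\textbf{Step 6: the stream.} Choose any $x\in E_T$, and let $F=\bigcup_{r\le T}K_r(x)$. By (I2), $(x,F)$ is admissible. The hypothesis $h_{x,F,n_T+1}$ has loss $0$ on the entire stream $(x,y_1(x)),\dots,(x,y_T(x))$. By (I1), $\Reg_{\Acal}(T,\Hcal_B)\ge(1-2\epsilon)T$. Since $\epsilon>0$ was arbitrary, the regret equals $T$.
\end{proof}

\section{SMdim and Simpler Dimensions}
Suppose that lower bounds on a proposed dimension are witnessed by finitely or countably many instances, labels, and hypothesis parameters, subject to a condition in a fixed projective class. Then finiteness of that dimension at all rational scales is a projective property. Under $V=L$ or PD, Theorem \ref{thm:complexity} shows that such a dimension cannot characterize learnability for the loss \eqref{eq:loss}. If the condition is $\Sg2$, the case $d=1$ shows this in ZFC. Since our loss is $\{0,1\}$-valued, these conclusions already apply to learning with set-valued feedback \citep{rst2023set}.

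Our two theorems also combine into an unconditional statement. By Theorem \ref{thm:measurable}(ii), $\mathsf M$ makes all projective relations selectable. So ZFC proves that \emph{either $\mathsf M$ is false or online learnability is not projective.}

The loss \eqref{eq:loss} is artificial, and some irregularity is unavoidable. For lower semicontinuous losses, which include the $0$-$1$ loss and all continuous losses, countable trees suffice. The proof is in Appendix \ref{app:lsc}.

\begin{lemma}[Lower Semicontinuous Losses]\label{lem:lsc}
If $\ell(y,\cdot)$ is lower semicontinuous for every $y$, then in every Borel family the set of unlearnable classes is $\Sg2$.
\end{lemma}

We have not removed the set-theoretic hypothesis from Theorem \ref{thm:complexity}(ii) for $d\ge2$, nor CH from Theorem \ref{thm:measurable}(iii). In addition, the streams in Lemma \ref{lem:hard} are far from i.i.d., which leaves the following question open.
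\begin{center}
Does ZFC prove that every Borel problem with finite SMdim at all scales\\ has a measurable PAC learner?
\end{center}

\appendix

\section{Proof of Theorem \ref{thm:complexity}(ii) under $V=L$}\label{app:L}
Under $V=L$, the Refuter may have no measurable winning strategy. We repair this by confining the Proposer to a set that carries only discrete measures. We use a theorem of Guaspari, Kechris, and Sacks \citep[see][]{kechris1975}: there is a $\Pg1$ set $C_1\subseteq\Ncal$ with no nonempty perfect subset such that every constructible real is computable from some member of $C_1$.

Let $J=\naturals\times C_1$, viewed as a subset of $\Ncal$. Let $\pi(n,c)$ be the sequence computed by the $n$th Turing machine with oracle $c$, or $\mathbf 0$ if that computation is not total. Then $\pi$ is Borel, and $\pi(J)=\Ncal$ because $V=L$. The set $J$ is universally measurable and all its compact subsets are countable. By inner regularity, for every finite Borel measure, $J$ is the union of a countable set and a null set.

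With $B$ as in \eqref{eq:normal}, define the $\Sg1$ set
\[
\widehat B=\big\{(a,x,u,w):\ u_j\notin J\text{ for some }j,\ \text{ or }\ (a,x,(\pi(u_1),\dots,\pi(u_d)),w)\in B\big\}.
\]
Write $\widehat B$ as the projection of a closed set $B'$, and make the extra coordinate part of the Refuter's last move. Each $B'_a$ is then a game of length $d$. We take $\Hcal_a=\Hcal_{B'_a}$.

Suppose that the Refuter wins $B'_a$ from $x$. Restricting the Proposer's moves to $J$ and using $\pi(J)=\Ncal$ shows that it also wins $B_a$ from $x$. So if $a\notin A$, then $W_0=\emptyset$ for the game $B'_a$, and Lemma \ref{lem:gap}(i) applies.

Now let $a\in A$. Fix $x$ and a winning strategy $w_j=\sigma_j(u_{\le j})$ for the Refuter in $B_a$ from $x$. Define
\[
\widehat\sigma_j(u)=\begin{cases}\sigma_j(\pi(u_1),\dots,\pi(u_j))&\text{if }u_1,\dots,u_j\in J,\\ \mathbf 0&\text{otherwise.}\end{cases}
\]
Then $(a,x,u,\widehat\sigma(u))\in\widehat B$ for every $u$. For any finite Borel measure on $\Ncal^d$, the set $\{u:u_{\le j}\in J^j\}$ is, up to a null set, a countable union of sets on which $u_{\le j}$ is fixed. Hence $\widehat\sigma$ is universally measurable. Supplying the extra coordinate by (F1) gives a universally measurable winning strategy $\sigma'$ in $B'_a$.

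Let $\Fcal$ be the family of compact subsets of the graph of $\sigma'$. Each of them forms an admissible pair with $x$, and $\Fcal$ is closed under finite unions. By (F2), the Refuter covers $x$, so Lemma \ref{lem:gap}(ii) applies. \qed

\section{Proof of Theorem \ref{thm:measurable}(i) and (iii)}\label{app:upper}
\paragraph{Part (i).} We follow \citet{rst2023}. Suppose that $\SM_\gamma(\Hcal)\le d$. For a list $\tau$ of triples $(x,y,r)\in\Xcal\times\Ycal\times[0,1]$, let $V_\tau$ consist of the $h\in\Hcal$ with $\ell(y,h(x))\le r$ for every triple in $\tau$. Call a list of length $j\le d+1$ \emph{good} if $\SM_\gamma(V_\tau)\le d-j$. The empty list is good, and a good list of length $d+1$ has $V_\tau=\emptyset$.

For $0\le j\le d$, let $G_j$ relate a pair $(\tau,x)$ with $|\tau|=j$ to $\mu\in\Pi(\Zcal)$ when
\[
\forall(y,r):\quad\ell(y,\mu)\ge r+\gamma\implies\text{the list }\tau\text{ followed by }(x,y,r)\text{ is good}.
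\]
If $\tau$ is good, then $(\tau,x)\in\dom G_j$ for every $x$. Otherwise, each $\mu$ would have a pair $(y,r)$ with $\ell(y,\mu)\ge r+\gamma$ whose version space has dimension at least $d-j$. Joining the corresponding trees below the root $x$ would give $\SM_\gamma(V_\tau)\ge d-j+1$.

The classes $V_\tau$ form a Borel family, so $G_j$ is $\Pg{2(d-j)+1}$ by Theorem \ref{thm:complexity}(i). The relation $G_0$ is total. For $j\ge1$, make $G_j$ total by relating every point outside its domain to every $\mu$. The result is $\Pg{2d}$. By $\mathsf U(d)$, there are therefore universally measurable maps $g_0,\dots,g_d$ such that $g_j$ selects from $G_j$ on $\dom G_j$.

An expert is specified by at most $d$ rounds, each with a threshold in $\{1/T,2/T,\dots,1\}$. It starts with the empty list $\tau$ and predicts $g_{|\tau|}(\tau,x_t)$. After each of its specified rounds, it appends the example and the threshold to $\tau$. There are at most $(T+1)^{2d}$ experts, and each is measurable.

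Fix a stream and $h\in\Hcal$, and let $r_t$ be the least threshold that is at least $\ell(y_t,h(x_t))$. Consider the run that appends $(x_t,y_t,r_t)$ exactly when its expected loss is at least $r_t+\gamma$. Its list stays good and keeps $h\in V_\tau$, so it appends at most $d$ times. This run is thus the run of an expert, and its total loss exceeds that of $h$ by at most $\gamma T+1+d$.

Exponential weights over $N$ experts adds at most $\sqrt{(T/2)\ln N}$ to the regret \citep[Theorem 2.2]{cbl2006}, which gives \eqref{eq:upper}. The mixture it plays is a Borel function of the labels and the experts' predictions, so the learner is measurable. Taking $\gamma=1/T$ gives $\mathsf M(d)$. With arbitrary selectors $g_j$, the same argument proves \eqref{eq:upper} for unrestricted learners in ZFC.

\paragraph{Part (iii).} Let $R$ be a total selectable relation. Using CH, list the Borel probability measures on its domain as $(\nu_\alpha)_{\alpha<\omega_1}$. Choose partial selectors $s_\alpha$ with $\nu_\alpha(\dom s_\alpha)=1$. The list includes all point masses, so these domains cover the space. Let $g(a)=s_\alpha(a)$ for the least $\alpha$ with $a\in\dom s_\alpha$. For each $\alpha$, the map $g$ is Borel on the countable union $\bigcup_{\beta\le\alpha}\dom s_\beta$, which has $\nu_\alpha$-measure one. So $g$ is universally measurable. \qed

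\section{Proof of Corollary \ref{cor:inaccessible}}\label{app:cor}
By Theorem \ref{thm:measurable}(i), $\mathsf M$ holds if $\mathsf U(d)$ holds for every $d$. Also, $\mathsf M$ implies every $\mathsf M(d)$.

(i) Under PD, every $\mathsf U(d)$ holds by (F3). Under $V=L$, Gödel's theorem gives a set $A$ of reals that is both $\Sg2$ and $\Pg2$ but is not Lebesgue measurable \citep[Chapter 25]{jech2003}. Write $A=\dom R_1$ and $A^c=\dom R_0$ with $R_0,R_1\in\Pg1$. The relation $\{(x,(b,z)):(x,z)\in R_b\}$ is total and $\Pg1$. If it were selectable, the selected bit $b$ would make $A$ Lebesgue measurable. So $\mathsf S(0)$ fails, and hence so does $\mathsf M(0)$.

(ii) By Theorem \ref{thm:measurable}(ii), $\mathsf M(1)$ implies that all $\Pg2$ relations are selectable. Their domains, the $\Sg3$ sets, are then universally measurable. \citet{shelah1984} proved that if all $\Sg3$ sets of reals are Lebesgue measurable, then $\aleph_1$ is inaccessible in $L$.

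Conversely, suppose that an inaccessible cardinal is consistent with ZFC. \citet[Theorems 1 and 2]{solovay1970} proved the consistency of ZFC and CH together with the following statement: for every total projective relation on the reals, some Borel function selects from it Lebesgue almost everywhere. This gives selectability for every finite Borel measure. Indeed, the atoms can be handled one at a time, and the nonatomic part, if nonzero, is Borel isomorphic to a multiple of Lebesgue measure on $[0,1]$. So in Solovay's model every $\mathsf S(d)$ holds. By Theorem \ref{thm:measurable}(iii), every $\mathsf U(d)$ holds there, and thus so does $\mathsf M$.

(iii) By Kond\^o's theorem \citep{kechris1995}, a total $\Pg1$ relation contains the $\Pg1$ graph of a total function. Preimages of Borel sets under this function are $\Sg2$. Under Martin's axiom and $\neg$CH, all $\Sg2$ sets are universally measurable \citep{martin1970}. So $\mathsf U(0)$ holds. These axioms are consistent relative to ZFC \citep{jech2003}. \qed

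\section{Proof of Lemma \ref{lem:lsc}}\label{app:lsc}
A \emph{$\gamma$-certificate} for $\Hcal_a$ is an $\naturals$-ary tree of finite depth, with an instance at each internal node, a pair $(y,q)\in\Ycal\times\mathbb R$ on each edge, and a parameter in $D_a$ at each leaf. We impose two conditions. First, the hypothesis at a leaf has loss at most $q$ on each edge of its path. Second, at every internal node, each $\mu\in\Pi(\Zcal)$ has an outgoing edge with $\ell(y,\mu)>q+\gamma$. Being a certificate is a $\Pg1$ condition on $a$ and a point of a Polish space. So the existence of a $\gamma$-certificate of depth $d$ is a $\Sg2$ property of $a$.

Sending each $\mu$ along such an edge turns a $\gamma$-certificate into a $\gamma$-shattered tree of the same depth. Conversely, take a $2\gamma$-shattered tree. At its root, let $y_\mu$ label the edge $\mu$, and put $q_\mu=\ell(y_\mu,\mu)-2\gamma$. The hypotheses of all paths through this edge have loss at most $q_\mu$ on it. The set $\{\mu':\ell(y_\mu,\mu')>q_\mu+\gamma\}$ contains $\mu$, and it is open by the portmanteau theorem. Countably many of these sets cover $\Pi(\Zcal)$. Keep the corresponding edges, with repetitions if necessary, and recurse on their subtrees. This produces a $\gamma$-certificate of the same depth.

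Hence $\Hcal_a$ is unlearnable if and only if, for some rational $\gamma>0$, it has $\gamma$-certificates of every depth. This is a $\Sg2$ condition. \qed

\end{document}
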